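# Congestion-Free Timetables near Road Capacity with Polylogarithmic Delay per Link

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how much travel time a coordinated fleet must lose when individual vehicles carry out a fractional routing and rebalancing plan and no road may ever exceed its capacity. Demand is stationary, the operator chooses departure times, and vehicles may wait at intersections; this waiting counts as travel time. Suppose the plan loads each link to at most a fraction $1-\varepsilon$ of its capacity. We give a randomized algorithm that, on any directed network with link set $\mathcal E$, serves all the flow with no capacity violation. The mean number of vehicles en route is at most $1+\eta$ times its fractional value plus $O(|\mathcal E|\,\eta^{-5}\log^{10}N)$. Here $N$ is the largest of $1/\varepsilon$, $1/\eta$, the number of links on a route, the ratio between capacities, and the link travel times in units of the shortest headway. We also construct plans with $N=1/\varepsilon$ for which every congestion-free timetable on the prescribed routes keeps $\Omega(|\mathcal E|\log N/\log\log N)$ vehicles waiting on average.

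## I. Introduction

Autonomous mobility-on-demand (AMoD) systems are commonly planned with a network flow model. Customer trips and empty rebalancing trips are fluids, and a road is traversed at free-flow speed as long as its flow is within capacity [1], [2]. The resulting linear program (LP) tends to fill the best roads completely. Its value is meaningful only if indivisible vehicles can come close to it.

Rossi, Iglesias, Zhang and Pavone [1] showed that the integral problem is NP-hard and applied randomized rounding [3] to the LP. Their routes may exceed a capacity $c$ by a factor $1+O(\sqrt{\log|\mathcal E|/c})$. To exclude violations at utilization $1-\varepsilon$, this guarantee needs capacities of order $\varepsilon^{-2}\log|\mathcal E|$. They suggest staggering departures as a further remedy. We determine how far coordination in time can go.

*Literature review:* Work on congestion in AMoD includes convex fluid models [4] and joint optimization of routes and departure times [5]. General delay guarantees come from three other sources.

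Product-form queueing networks hold about $1/\varepsilon$ customers per link at utilization $1-\varepsilon$ [6]. The packet routing theorem of Leighton, Maggs and Rao [7] and its refinements [8]–[10] give constant delay per link for fixed $\varepsilon$, with constants that deteriorate as $\varepsilon\to0$. Among these, the treatment of stationary sessions in [9] is closest to our setting. Finally, vector balancing gives schedules that need no spare capacity [11]. It treats each trip as one vector, so its error is polynomial in the number $D$ of links on a route. This remains so with the optimal $O(\sqrt D)$ discrepancy bound [12].

To our knowledge, no published bound for general networks is subpolynomial in both $1/\varepsilon$ and $D$.

*Statement of contributions:* We consider stationary demand, departure times chosen by the operator, and vehicles that can wait at intersections without blocking traffic. Our contribution is twofold.

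First, every fractional plan with slack $\varepsilon$ can be carried out with no capacity violation. The cost is a factor $1+\eta$ in total travel time plus, on average over the links, a number of vehicles polylogarithmic in the parameter $N$ of the abstract (Theorem 3.1). This improves exponentially on the queueing law $1/\varepsilon$. The overhead per link depends on the size of the network only through $\log D$, and the network need not be symmetric.

Second, for prescribed routes a nearly logarithmic overhead is unavoidable (Theorem 2.2). Thus even perfect coordination cannot keep delay bounded all the way to capacity.

The algorithm samples the vehicles in waves. Each wave carries half the flow of the previous one and is steered so as to cancel that wave's sampling error.

Several ingredients are borrowed. Dissecting routes at many scales goes back to [7], and rounding in successive portions recalls Rödl's nibble [13]. Our equalization of leverage scores is in the spirit of Lewis weights [14] and of [15], and uses a determinant argument similar to that of [16]. The lower bound uses a random instance, as in [10], and Mendelson's small-ball method [17].

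*Organization:* Section II defines the model and states the lower bound. Section III presents the algorithm and its analysis. Section IV proves the lower bound, and Section V lists open questions.

## II. Model Description and Problem Formulation

### A. Congestion model

The road network is a directed graph $G(\mathcal V,\mathcal E)$, possibly with parallel links. Link $e$ has capacity $c_e>0$ and free-flow time $t_e>0$. A *route* is a simple path $P=(e_1,\dots,e_n)$, and $t_P=\sum_i t_{e_i}$.

A *trip* on $P$ is a sequence of entry times $p_1\ge0,\ p_2,\dots,p_n$ with $p_{i+1}\ge p_i+t_{e_i}$. It departs at $p_1$, and its *travel time* is $p_n+t_{e_n}-p_1$. Waiting at intersections is therefore allowed and charged. Time before departure is not charged.

A *timetable* is a collection of trips. It is *congestion-free* if any two entries into a link $e$ are at least one headway $1/c_e$ apart. For integer $c_e$, every half-open unit time interval then contains at most $c_e$ entries, as the threshold model of [1] requires.

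### B. Network flow model of the AMoD system

A *plan* is a finite set $\mathcal P$ of routes with rates $\lambda_P>0$. Its flow on link $e$ is $f_e=\sum_{P\ni e}\lambda_P$. It has *slack* $\varepsilon$ if $f_e\le(1-\varepsilon)c_e$ for all $e$. We write $D$ for the largest number of links on one of its routes.

The fractional congestion-free routing and rebalancing problem (CRRP) of [1] asks for customer flows that serve given origin–destination rates, and for an empty-vehicle flow that balances every node. The flows must jointly respect the capacities, and the total free-flow travel time of customers is minimized. Let $\mathrm{OPT}(\varepsilon)$ be its value when the capacities are $(1-\varepsilon)c_e$. Decomposing an optimal solution into paths, and discarding cycles, gives a plan with slack $\varepsilon$.

### C. Timetabled congestion-free routing and rebalancing

**Definition 2.1 (Realization).** A timetable *realizes* a plan if, for each route $P$:

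1. the number of trips on $P$ departing by time $t$ is $(\lambda_P+o(1))t$ as $t\to\infty$, and
2. the mean travel time of these trips has a finite upper limit $\tau_P$.

By Little's law, $\sum_P\lambda_P\tau_P$ measures the mean number of vehicles en route. The *total delay* $\sum_P\lambda_P(\tau_P-t_P)$ measures the mean number waiting. We seek a congestion-free realization with small total delay. The next result, proved in Section IV, limits what is possible.

**Theorem 2.2 (Delay cannot stay bounded).** For every sufficiently small $\varepsilon>0$ there are a network and a plan with slack $\varepsilon$ such that every congestion-free timetable realizing the plan has total delay
$$\Omega\!\left(|\mathcal E|\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
The instance has $t_e=1$ and $c_e\le1$ for all $e$, $c_{\max}/c_{\min}\le8$, and $D\le1/\varepsilon$.

## III. A Randomized Timetabling Algorithm

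For $\varepsilon,\eta\in(0,1)$ put
$$N=\max\{3,\ 1/\varepsilon,\ 1/\eta,\ D,\ c_{\max}/c_{\min},\ c_{\max}t_{\max}\}.$$

**Theorem 3.1 (Polylogarithmic delay).** There is a randomized algorithm that, given $\eta$ and any plan with slack $\varepsilon$, generates a congestion-free timetable. Almost surely the timetable realizes the plan, with $\tau_P\le(1+\eta)t_P+\delta_P$ for numbers $\delta_P\ge0$ that satisfy
$$\sum_P\lambda_P\delta_P=O\big(|\mathcal E|\,\eta^{-5}\log^{10}N\big).$$
The timetable is generated in batches. Each batch takes an expected number of arithmetic operations polynomial in $N$, $|\mathcal E|$ and $|\mathcal P|$.

**Corollary 3.2 (Routing and rebalancing).** If the fractional CRRP is feasible with slack $\varepsilon$, then a congestion-free timetable serves all request rates and balances every node in the long run. Its total customer travel time per unit time is at most
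$$(1+\eta)\,\mathrm{OPT}(\varepsilon)+O\big(|\mathcal E|\,\eta^{-5}\log^{10}N\big).$$

The corollary is Theorem 3.1 applied to the plan of Section II-B.

Throughout the proof, $C$ denotes absolute constants. It suffices to obtain the factor $1+C\eta$. We may assume that $\varepsilon\le\eta\le1/10$ and, by enlarging $N$, that $N$ exceeds any fixed constant. Rescale time so that $c_{\max}=1$. Then $c_e\ge1/N$ and $t_e\le N$. Set
$$J=\lceil6\log_2N\rceil,\qquad \theta=\eta/J,\qquad W_k=(2+2\theta)^k,\qquad T=\lceil N^{22}\rceil,$$
$$K=C_1J^8\eta^{-5},\qquad B=C_2J^2\sqrt{KJ},\qquad \mu_P=(1+\varepsilon/2)\lambda_P,$$
where $C_1$ and then $C_2$ are chosen sufficiently large. We have $B\le N^3$, $N^6\le W_J\le3N^6$, and
$$\sum_{P\ni e}\mu_P\le(1-\varepsilon/2)c_e\le1.\tag{1}$$

### A. Step One: Laying Out the Routes

Each route is drawn on its own copy of the real line, with one *mark* for each of its links. Vehicles will move along these lines at nearly constant speed, so the distance between marks determines the time spent between links. We stretch those parts of a route whose effect on the links cannot be offset by the remaining traffic.

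Let $g_e=\lceil(1+3\eta)(t_e+B/c_e)\rceil$. The *level-0 pieces* of $P=(e_1,\dots,e_n)$ are unit cells laid side by side. The mark of $e_1$ is the midpoint of the first cell, and the mark of $e_{i+1}$ lies $g_{e_i}$ cells after that of $e_i$. The last cell is unmarked and lies $g_{e_n}$ cells after the mark of $e_n$. There are at most $N^6$ cells.

For a piece $I$ of route $P$, write $\mu_I=\mu_P$, and let $u_I\in\{0,1\}^{\mathcal E}$ indicate the links marked in $I$. For $k=0,\dots,J-1$, build level $k+1$ as follows.

1. On every route, pair consecutive level-$k$ pieces from the left. The last piece may remain single. The vector of a pair is the sum of its members' vectors.
2. Form $A=K\,\mathrm{Id}+\sum\mu_PW_{k+1}uu^\top$, summing over all current pairs of all routes. While some pair has $u^\top A^{-1}u>1/K$, *dissolve* it into two singles and delete its term from $A$.
3. Place each pair or single rigidly inside a new interval of length $W_{k+1}$, starting at distance $\theta W_k$ from its left end. These intervals are the *level-$(k+1)$ pieces*, and each is the *parent* of the pieces placed in it. Lay them side by side, in order, starting at $0$.

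The final layout of each route lies in $[0,N^{13}]$. Distances between marks have only increased. Let $x_{P,e}$ be the final position of the mark of $e$, and let $d_P$ be the distance between the midpoints of the first and last cells. Define
$$M_k=K\,\mathrm{Id}+\sum_{j\le k}\ \sum_{I\text{ of level }j}\mu_IW_j\,u_Iu_I^\top ,$$
where the inner sum runs over all routes.

**Lemma 3.3 (Layout).**

(i) Every piece $I$ of level at most $k$ satisfies $u_I^\top M_k^{-1}u_I\le1/K$.

(ii) $d_P\le(1+C\eta)t_P+\delta'_P$, where $\delta'_P\ge 0$ and $\sum_P\lambda_P\delta'_P\le C|\mathcal E|KJ^2$.

*Proof:* (i) The matrices $M_k$ increase in the semidefinite order, so it suffices to treat a piece at its own level. At level 0 we have $\|u_I\|_2\le1$ and $M_0\succeq K\,\mathrm{Id}$. A piece with one child has the same vector as that child. A piece with two children passed the test against the final matrix $A$, and $A\preceq M_{k+1}$.

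(ii) By (1) and Hadamard's inequality, initially $\det A\le(K+W_{k+1})^{|\mathcal E|}$. At all times $\det A\ge K^{|\mathcal E|}$. Dissolving a pair of weight $w=\mu_PW_{k+1}$ multiplies $\det A$ by $1-w\,u^\top A^{-1}u\le e^{-w/K}$. Hence, if $r_{P,k}$ pairs of $P$ are dissolved in round $k$,
$$\sum_P\mu_P\,r_{P,k}W_{k+1}\le K|\mathcal E|\ln(1+W_J)\le CK|\mathcal E|J.\tag{2}$$

Suppose $P$ has $i+1$ pieces of level $k$, and let $d$ be the current distance between its first and last cells. The first cell has the smallest possible offset within its level-$k$ piece, so $d\ge iW_k$. Round $k$ changes the distance between the first and last level-$k$ pieces from $iW_k$ to at most $(i+2r_{P,k})(1+\theta)W_k$. Thus $d$ becomes at most $(1+\theta)d+r_{P,k}W_{k+1}$. Consequently
$$d_P\le e^{\eta}\Big(\sum_{e\in P}g_e+\sum_kr_{P,k}W_{k+1}\Big).$$
Now $g_e\le(1+3\eta)t_e+1+2B/c_e$ and $\sum_ef_e(1+2B/c_e)\le3B|\mathcal E|$. Together with (2), this proves (ii). ∎

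### B. Step Two: Sampling a Wave

A batch covers the time interval $[0,T]$. For $s=1,\dots,J+1$, define the density and speed of wave $s$ by
$$\rho_s=\max\{2^{-s},\theta\},\qquad v_s=2^{-s}/\rho_s .$$
Then $\rho_{s+1}\ge\rho_s/2$, $v_{s+1}\ge v_s/2$, and $2^{-s}\le v_s\le1$. Moreover
$$\sum_{s\le J}\rho_s\le1+\eta.\tag{3}$$
Only waves $1,\dots,J$ are sampled. Wave $J+1$ is a fluid used in the analysis.

Call a function $H(x,t)$ on $\mathbb R\times[0,T]$ *$s$-admissible* if it vanishes for $x\notin[0,N^{13}]$, is $\eta$-Lipschitz in $x$, and is $\eta v_s$-Lipschitz in $t$. Wave $s$ uses an $s$-admissible *correction* $H_{s,P}$ on each route, determined by the earlier waves. We take $H_{1,P}=0$.

Independently for each $P$, sample a Poisson process of intensity $\rho_s\mu_P$ on $\mathbb R$. Each point $y$ is the *label* of a *token*, whose position $z(t)$ is the unique solution of
$$z+H_{s,P}(z,t)=y+v_st.\tag{4}$$
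Only labels in $[-v_sT,N^{13}]$ ever meet the layout, so only these need to be generated.

By admissibility, each token moves forward at a speed within a factor $(1+\eta)/(1-\eta)\le1+3\eta$ of $v_s$. Given the earlier waves, the positions at any fixed time form a Poisson process of intensity at most $2\rho_s\mu_P$.

A token *passes* $e$ when it reaches $x_{P,e}$. By (4), the conditional mean number of wave-$s$ passages of $e$ during $(t,t']$ is $m_{s,e}(t')-m_{s,e}(t)$, where
$$m_{s,e}(t)=\sum_{P\ni e}\rho_s\mu_P\big(v_st-H_{s,P}(x_{P,e},t)\big).\tag{5}$$
We use (5) also for $s=J+1$. By admissibility, each $m_{s,e}$ is nondecreasing.

### C. Step Three: Correcting the Next Wave

For a piece $I$, let $\gamma_I(z)$ be $0$ to the left of $I$, $1$ to its right, and linear on $I$. If $I$ has level $k<J$ and parent $I'$, put $b_I=\gamma_I-\gamma_{I'}$. This function is supported on $I'$, bounded by 1 in absolute value, and $(2/W_k)$-Lipschitz. If $I_0\subset\dots\subset I_J$ are the pieces containing $x_{P,e}$, then
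$$\mathbf 1[z\ge x_{P,e}]=\big(\mathbf 1[z\ge x_{P,e}]-\gamma_{I_0}(z)\big)+\sum_{k<J}b_{I_k}(z)+\gamma_{I_J}(z).\tag{6}$$

A sum over the tokens of wave $s$ is *centered* by subtracting its expectation given the earlier waves. For $k<J$ and integer $t\in[0,T]$, let $Y_{s,k}(t)\in\mathbb R^{\mathcal E}$ be the centered sum, over all tokens of wave $s$, of
$$\sum_I b_I(z(t))\,u_I ,$$
where $I$ runs over the level-$k$ pieces of the token's route. This vector is the sampling error at scale $W_k$.

For a piece $I$ of level $j$, set
$$\chi_I(x)=\min\{1,\ 3\,\mathrm{dist}(x,\mathbb R\setminus I)/(\theta W_j)\}.$$
The margins left in Step One ensure that $\chi_I$ equals 1 at the marks in $I$ and 0 at the other marks of its route. The proposed correction is
$$\widetilde H_{s+1,P}(x,t)=\frac1{\rho_{s+1}}\sum_{k<J}\ \sum_{j\le k}\ \sum_{\substack{I\text{ of level }j\\ \text{on }P}}W_j\,\big\langle u_I,M_k^{-1}Y_{s,k}(t)\big\rangle\,\chi_I(x),\tag{7}$$
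interpolated linearly between integer times. We set $H_{s+1,P}=\widetilde H_{s+1,P}$ if this function is $(s+1)$-admissible, and $H_{s+1,P}=0$ otherwise.

By the definition of $M_k$, at integer times
$$\sum_{P\ni e}\rho_{s+1}\mu_P\widetilde H_{s+1,P}(x_{P,e},t)=\sum_{k<J}\Big(Y_{s,k}(t)-KM_k^{-1}Y_{s,k}(t)\Big)_e .\tag{8}$$
The correction enters (5) with a minus sign. It therefore cancels the errors $Y_{s,k}$, except for the residuals $KM_k^{-1}Y_{s,k}$.

### D. Step Four: From Tokens to Trips

Call a link $e$ *overloaded* if some closed interval in $(0,T]$, of length $h$ say, contains more than $c_eh+B$ passages of $e$. *Cancel*, for this batch, every route that contains an overloaded link.

A token is *complete* if it passes the midpoints of its first and last cells during $(0,T]$. It *survives* if, in addition, its route is not cancelled. In the $r$-th batch, turn as many surviving tokens of $P$ into trips as possible, subject to a cumulative total of at most $\lambda_PrT$.

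Let $a_1\le a_2\le\cdots$ be the times at which the chosen tokens pass $e$. The corresponding trips enter $e$ at the times
$$p_n=\max_{i\le n}\{a_i+(n-i)/c_e\}.\tag{9}$$

**Algorithm 1** Randomized timetabling

1. Lay out the routes and compute $M_0,\dots,M_{J-1}$.
2. For each batch $r=1,2,\dots$, using fresh randomness:
   - for $s=1,\dots,J$, sample wave $s$ and compute the corrections $H_{s+1,P}$;
   - cancel routes through overloaded links, choose the trips, and compute the entry times (9);
   - output these trips, shifted in time by $(r-1)T$.

### E. Randomized Timetabling: Complexity and Performance

*1) Complexity:* Each route has at most $(J+1)N^6$ pieces, and each pair is dissolved at most once. The expected number of tokens generated in a batch is polynomial in $N$ and $|\mathcal E|$. All functions above are piecewise linear in position. Hence the conditional expectations and admissibility tests take polynomially many operations.

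*2) Performance:* We first show that capacities are never violated.

**Lemma 3.4 (Feasibility).** Algorithm 1 outputs a congestion-free timetable. A trip on $P$ from wave $s$ has travel time at most $(1+3\eta)d_P/v_s$.

*Proof:* The entry times (9) are at least $1/c_e$ apart. Since $e$ is not overloaded, $n-i+1\le c_e(a_n-a_i)+B$ for $i\le n$. Thus
$$a_n\le p_n\le a_n+(B-1)/c_e.$$
After passing $e$, a token needs time at least $g_e/(1+3\eta)\ge t_e+B/c_e$ to reach its next mark or the midpoint of its last cell. Its entry times therefore form a trip, which ends before the token reaches that midpoint. This gives the travel time bound. It also gives $p_n+1/c_e\le T$, so headways are respected between batches. ∎

It remains to show that cancellations are rare. A route may have such a small rate that it seldom has a token, so we need this also when a token is known to be present. *Lemmas 3.5–3.7 are asserted both for the process above and for the process with one extra token of arbitrary fixed wave, route and label.* In the latter case, the formulas used for centering are unchanged.

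We use Bernstein's inequality for a Poisson process $\Pi$ of intensity measure $\nu$. If $|F|\le b$ and $\int F^2d\nu\le V$, then
$$\Pr\Big(\Big|\sum_{y\in\Pi}F(y)-\int F\,d\nu\Big|>\sqrt{2Vx}+bx\Big)\le2e^{-x}.\tag{10}$$
This follows from Campbell's exponential formula [18] by the usual Chernoff argument. We always take $x=200\ln N=O(J)$. An extra token changes the sum by at most $b$, which affects only the constants below.

**Lemma 3.5 (Sampling error).** Let $\psi\in\mathbb R^{\mathcal E}$ be fixed, and put $\sigma^2=\psi^\top M_k\psi$. Given the waves before $s$, we have $\mathbb E\langle\psi,Y_{s,k}(t)\rangle^2\le C\sigma^2$. Each of the following bounds fails with probability at most $2N^{-200}$:
$$|\langle\psi,Y_{s,k}(t)\rangle|\le C\sigma\sqrt{\rho_sJ},\qquad
|\langle\psi,Y_{s,k}(t+1)-Y_{s,k}(t)\rangle|\le C\frac{v_s}{W_k}\,\sigma\sqrt{\rho_sJ}.$$

*Proof:* A token contributes $F=\sum_Ib_I(z(t))\langle\psi,u_I\rangle$, in which at most two terms are nonzero. By Cauchy–Schwarz and Lemma 3.3(i), $|\langle\psi,u_I\rangle|\le\sigma/\sqrt K$. So $|F|\le2\sigma/\sqrt K$. Each $b_I$ is supported on an interval of length at most $3W_k$, and therefore
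$$\int F^2d\nu\le12\rho_s\sum_{I\text{ of level }k}\mu_IW_k\langle\psi,u_I\rangle^2\le12\rho_s\sigma^2 .$$
This gives the second-moment bound. Since $\rho_sK\ge J$, inequality (10) gives the first tail bound.

In one time unit a token moves by at most $2v_s\le2$. At most four of the functions $b_I$ change value, each by at most $4v_s/W_k$. A given $b_I$ changes only if $z(t)$ lies in an interval of length at most $5W_k$. The same calculation, with an extra factor $Cv_s/W_k$, gives the second tail bound. ∎

**Lemma 3.6 (Corrections are admissible).** For each $s\le J$ and $P$, we have $H_{s+1,P}=\widetilde H_{s+1,P}$ with probability at least $1-N^{-160}$.

*Proof:* Apply Lemma 3.5 with $\psi=M_k^{-1}u_I$, for which $\sigma^2\le1/K$. Do so for every term of (7) and every integer time. There are at most $N^{29}$ such choices, so all the bounds hold with the stated probability. Assume that they do.

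Pieces of one level have disjoint interiors, and $W_j\chi_I$ is $(3/\theta)$-Lipschitz. Also $\sqrt{\rho_s}/\rho_{s+1}\le2/\sqrt\theta$. Hence the Lipschitz constant of (7) in $x$ is at most
$$\frac{CJ^2}{\theta}\sqrt{\frac{J}{\theta K}}=\frac{C\eta}{\sqrt{C_1}}\le\eta .$$
Since $\sum_{j\le k}W_j\le2W_k$, the Lipschitz constant in $t$ is at most $CJv_s\sqrt{J/(\theta K)}\le\eta v_{s+1}$. ∎

**Lemma 3.7 (Overloads are rare).** Each link is overloaded with probability at most $N^{-49}$.

*Proof:* Fix $e$ and integers $0\le t<t'\le T$. To the number of passages of $e$ in $(t,t']$, add the nonnegative quantity $m_{J+1,e}(t')-m_{J+1,e}(t)$. Split the count of each wave into its conditional mean (5) and its centered part. Expand the centered part by (6), and then apply (8). The result is
$$\sum_{s\le J+1}2^{-s}\sum_{P\ni e}\mu_P\,(t'-t)\ \le\ (1-\varepsilon/2)c_e(t'-t)$$
plus the increments over $(t,t']$ of four kinds of terms. We bound these at all integer times simultaneously.

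*(a) Residuals.* We have $(KM_k^{-1}Y_{s,k})_e=\langle\psi,Y_{s,k}\rangle$, where $\psi$ is column $e$ of $KM_k^{-1}$. Here $\sigma^2=K^2(M_k^{-1})_{ee}\le K$. By Lemma 3.5, the residuals sum to at most $CJ^2\sqrt{KJ}$ in absolute value.

*(b) The finest scale.* The first term of (6) is bounded by 1 and supported on a unit cell. By (1) and (10), its centered sum over one wave is at most $CJ$ in absolute value. All waves together contribute at most $CJ^2$.

*(c) The coarsest scale.* In one time unit, $\gamma_{I_J}(z)$ changes by at most $2/W_J$. It changes only for tokens in an interval of length $W_J+2$. So (10) applies with $b=2/W_J$ and $V=C/W_J$. Summed over the waves, the centered increment per unit time is at most
$$CJ\sqrt{J/W_J}\le N^{-2}/2\le\varepsilon c_e/2 .$$

*(d) Rejected corrections.* Let $X$ be the sum of $\rho_{s+1}\mu_P|\widetilde H_{s+1,P}-H_{s+1,P}|$, evaluated at $x_{P,e}$, over all $s\le J$, all $P\ni e$ and all integer times. By Lemma 3.5, each value of $\rho_{s+1}\widetilde H_{s+1,P}$ has $L^2$ norm at most $CJ^2W_J\le N^7$. Cauchy–Schwarz, Lemma 3.6 and (1) give
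$$\mathbb EX\le J(T+1)N^7N^{-80}\le N^{-50}.$$
Hence $X\le1$ except with probability $N^{-50}$.

Parts (a)–(c) involve at most $N^{24}$ events, each failing with probability at most $2N^{-200}$. So, with probability at least $1-N^{-49}$, every interval $(t,t']$ with integer endpoints contains at most
$$c_e(t'-t)+CJ^2\sqrt{KJ}\le c_e(t'-t)+B-2$$
passages. Any closed interval in $(0,T]$ lies in such an interval that is longer by at most 2. Since $c_e\le1$, the link is not overloaded. ∎

*Proof of Theorem 3.1:* Fix a route $P$. By Lemma 3.7, it is cancelled with probability at most $N^{-48}$, even in the presence of an extra token.

A token of wave $s$ is complete if its label lies in $[N^{13}-v_sT,0]$, and only if its label lies in $[-v_sT,N^{13}]$. Since $v_sT\ge N^{16}/2$, both intervals have length between $(1-2N^{-3})v_sT$ and $(1+2N^{-3})v_sT$.

Mecke's formula [18] states that, for $G\ge0$,
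$$\mathbb E\sum_{y\in\Pi}G(y,\Pi)=\int\mathbb E\,G(y,\Pi\cup\{y\})\,d\nu(y).$$
It shows that the expected number of surviving tokens of $P$ in a batch is at least
$$(1-2^{-J})(1-2N^{-3})(1-N^{-48})(1+\varepsilon/2)\,\lambda_PT>\lambda_PT .$$
Across batches, the numbers $X_1,X_2,\dots$ of survivors are independent and identically distributed. After $r$ batches, the number of trips on $P$ is
$$\min_{0\le i\le r}\big(\lfloor\lambda_PiT\rfloor+X_{i+1}+\dots+X_r\big).$$
By the strong law of large numbers, this is almost surely $(\lambda_P+o(1))rT$.

Now charge the travel time bound of Lemma 3.4 to every complete token, whether or not it becomes a trip. By (3), the expected charge per batch is at most
$$\sum_{s\le J}(1+2N^{-3})\,\rho_s\mu_Pv_sT\cdot\frac{(1+3\eta)d_P}{v_s}\le(1+C\eta)\lambda_PT\,d_P .$$
Hence $\tau_P\le(1+C\eta)d_P$ almost surely. Lemma 3.3(ii) and $KJ^2=O(\eta^{-5}\log^{10}N)$ complete the proof. ∎

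We add three comments.

First, suppose the fractional CRRP is feasible with some slack $\varepsilon_0>0$. The function $\mathrm{OPT}$ is convex, so $\varepsilon=\eta\varepsilon_0\mathrm{OPT}(0)/\mathrm{OPT}(\varepsilon_0)$ gives $\mathrm{OPT}(\varepsilon)\le(1+\eta)\mathrm{OPT}(0)$. Corollary 3.2 then approximates the LP value at the *original* capacities within a factor $(1+\eta)^2$ and an additive term polylogarithmic in $1/\varepsilon$.

Second, if $t_ec_e\le1$ on every link, then $\eta=1/2$ gives total delay $O(|\mathcal E|\log^{10}N)$. Consider such instances in which $N$ is polynomial in $1/\varepsilon$. Together with Theorem 2.2, this shows that their worst-case optimal delay per link is $(\log(1/\varepsilon))^{\Theta(1)}$.

Third, the guarantee concerns mean travel times. The rare vehicles of late waves move slowly, and Step One may stretch a route of small rate considerably.

## IV. Proof of the Lower Bound

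We superimpose $S$ classes of traffic with widely separated rates, and show that each class must keep $\Omega(|\mathcal E|)$ vehicles waiting. All $o(\cdot)$ estimates below refer to $S\to\infty$.

### A. The instance

Let $S$ be the largest integer with $S^{16S}\le1/\varepsilon$, so that $S=\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Put $Q=S^8$, $A=10^8$ and $n=AQ^S$.

The network is a chain of $n$ *stages*. Stage $i$ consists of two parallel links $e_i^+$ and $e_i^-$ with travel time 1. Class $s\in\{1,\dots,S\}$ has $Q^s$ routes, each of rate $Q^{-2s}$. Every route $P$ crosses the whole chain, using $e_i^+$ or $e_i^-$ according to an independent uniform sign $\xi_{i,P}$. We set $c_e=f_e/(1-\varepsilon)$.

With probability $1-o(1)$, the routes are distinct and every link carries at least a quarter of the class-1 routes. Then $1/(4Q)\le f_e\le2/Q$, so the side conditions of Theorem 2.2 hold.

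### B. A discrepancy lemma

Fix a class $s$, and put $R=Q^s$, $\ell=AR$ and $\Delta=Q^{2s}/2$. Divide the chain into *blocks* of $\ell$ consecutive stages.

A *profile* on a block is a finite multiset of pairs $(P,I)$, where $P$ is a route and $I$ is a nonempty interval of stages in the block. Let $n_P(i)$ count the pairs $(P,I)$ with $i\in I$. The profile is *regular* if:

- (R1) at most $5R$ pairs have a route of class $s$;
- (R2) at most $10S\ell$ pairs have $I$ different from the whole block;
- (R3) the intervals of classes above $s$ have total length at most $5\ell R/Q$;
- (R4) $n_P(i)\le2\Delta$ for all $P$ and $i$.

Its *imbalance* at stage $i$ is $V_i=\sum_P\xi_{i,P}\,(n_P(i)-\Delta\lambda_P)$.

**Lemma 4.1.** For large $S$, with probability at least $1-e^{-\ell/10^4}$, every regular profile on a given block satisfies $\sum_i|V_i|\ge\ell\sqrt R/50$.

*Proof:* Let $\varphi(v)=\min\{|v|,\sqrt R\}$. For routes of class $s$ we have $\Delta\lambda_P=1/2$, so every fixed profile has $\mathbb EV_i^2\ge R/4$. A sum with independent random signs satisfies $\mathbb EV_i^4\le3(\mathbb EV_i^2)^2$. The Paley–Zygmund inequality gives $\Pr(|V_i|\ge\sqrt R/4)\ge3/16$, and so
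$$\mathbb E\varphi(V_i)\ge3\sqrt R/64.\tag{11}$$

Divide the block into sub-blocks of length $b=R/S^4$. The *skeleton* of a profile records two things: the multiset of class-$s$ routes in its pairs, and the values $n_P(i)$ for classes below $s$ at the first stage of each sub-block. There are at most $2R/Q$ routes in classes below $s$. By (R1) and (R4), the number of skeletons is at most
$$\binom{6R}{R}(2\Delta+1)^{2\ell/S^4}\le\exp\big(6\ell/A+o(\ell)\big).\tag{12}$$

Fix a skeleton, and let $Z=\max\sum_i(\mathbb E\varphi(V_i)-\varphi(V_i))$, the maximum being over its regular profiles. The rows $(\xi_{i,P})_P$ are independent and symmetric, and $\varphi$ is 1-Lipschitz. The symmetrization and contraction inequalities [19, Ch. 11] therefore give
$$\mathbb EZ\le2\,\mathbb E\max\sum_iV_i .$$

Write $\Sigma(P,I)=\sum_{i\in I}\xi_{i,P}$ and $\Gamma=\max_{P,I}|\Sigma(P,I)|/\sqrt{|I|}$. The sub-Gaussian maximal inequality gives $\mathbb E\Gamma=O(\sqrt{S\log S})$.

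From $n_P(i)-\Delta\lambda_P$, remove the constant $-\Delta\lambda_P$. For classes below $s$, also remove the value recorded at the start of the sub-block of $i$. These terms are fixed by the skeleton, so they contribute zero in expectation. Three contributions remain.

*Class $s$.* There are at most $5R$ pairs, and their routes are fixed by the skeleton. Doob's inequality gives $\mathbb E\max_I|\Sigma(P,I)|\le4\sqrt\ell$. The contribution is at most $20R\sqrt\ell=\ell\sqrt R/500$.

*Classes below $s$.* A pair covering the whole block now contributes nothing. Any other pair contributes at most two terms $\pm\Sigma(P,I')$ with $|I'|\le b$. By (R2), the contribution is at most $20S\ell\sqrt b\;\mathbb E\Gamma=o(\ell\sqrt R)$.

*Classes above $s$.* By (R2) and (R3), there are at most $11S\ell$ pairs. By Cauchy–Schwarz, the contribution is at most $\sqrt{11S\ell\cdot5\ell R/Q}\;\mathbb E\Gamma=o(\ell\sqrt R)$.

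Thus $\mathbb EZ\le\ell\sqrt R/100$ for large $S$. Changing one row of signs changes $Z$ by at most $\sqrt R$. The bounded differences inequality [19, Thm. 6.2] gives
$$\Pr(Z>\ell\sqrt R/50)\le e^{-\ell/5000}.$$
A union bound over the skeletons counted in (12), together with (11), proves the lemma. ∎

Over all classes there are at most $Sn=e^{O(S\log S)}$ blocks, each of length at least $AS^8$. We can therefore fix signs for which the conclusion of Lemma 4.1 holds on every block and the properties in Section IV-A hold as well.

### C. From timetables to profiles

*Proof of Theorem 2.2:* Consider a congestion-free realization, and let $w_s=\sum_{P\text{ in class }s}\lambda_P(\tau_P-t_P)$. Suppose that $\sum_sw_s<Sn/(4A)$. Then some class $s$ has $w_s<n/(4A)$. Use the parameters $R,\ell,\Delta$ of that class.

For a trip with entry times $p_i$, the reduced times $r_i=p_i-(i-1)$ are nondecreasing. The trip's total waiting time is $r_n-r_1$. Given $x\ge0$, call the trip *active* at stage $i$ if $r_i\in[x,x+\Delta)$. Its active stages form an interval. Thus $x$ and a block determine a profile, with one pair for each trip that is active somewhere in the block. The headway constraint gives (R4).

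Choose the block uniformly, and choose $x$ uniformly from $[0,T']$. The following bounds on expectations hold in the limit $T'\to\infty$.

1. A trip is active on a nonempty proper part of a block only if $x$ or $x+\Delta$ lies between its first and last reduced times in that block. Summed over blocks, the set of such $x$ has measure at most twice the trip's waiting time. So the count in (R2) has mean at most $2(\ell/n)\sum_{s'}w_{s'}\le2S\ell$.

2. A class-$s$ pair either contains the first stage of the block or has a proper subinterval. So the count in (R1) has mean at most $R/2+2w_s\ell/n\le R$.

3. The length in (R3) has mean at most $\ell\Delta\sum_{s'>s}Q^{-s'}\le\ell R/Q$.

4. For a link $e$ of stage $i$, let $X_e$ count the trips through $e$ that are active at $i$. Mean travel times are finite, so entries into $e$ have long-run rate $f_e$, and $\mathbb EX_e\to\Delta f_e$. Since $\varepsilon\Delta\le1$, the headway constraint gives $X_e\le\Delta c_e+1\le\Delta f_e+2$. Hence $\mathbb E|X_e-\Delta f_e|\le4$ in the limit. Because
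$$V_i=(X_{e_i^+}-\Delta f_{e_i^+})-(X_{e_i^-}-\Delta f_{e_i^-}),$$
the sum $\sum_i|V_i|$ over the block has mean at most $8\ell$.

By Markov's inequality, for large $T'$ some choice of block and $x$ keeps all four quantities within five times these bounds. The resulting profile is regular and satisfies $\sum_i|V_i|\le40\ell$. For large $S$ this contradicts Lemma 4.1.

The total delay is therefore at least $Sn/(4A)=S|\mathcal E|/(8A)$. ∎

## V. Conclusions and Future Work

For stationary demand, with chosen departure times and waiting allowed at intersections, the fluid model of routing and rebalancing can be realized by individual vehicles very close to capacity. No capacity is exceeded. Apart from a factor $1+\eta$, the average overhead per link is polylogarithmic in $N$. On prescribed routes, a nearly logarithmic overhead can be necessary.

The exponents and the batch length were chosen to keep the proofs short, and we make no claim about practical performance. The main open problem is to close the gap between $\log N/\log\log N$ and $\log^{10}N$, and to remove the dependence on $\log D$. We also do not know whether the lower bound persists when the operator may change the routes. Finally, bounded waiting space and limits on the time before departure lie outside our model and would require new arguments.
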